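# Strong convergence of projection methods without a common fixed point: equidistributed families of nonexpansive mappings with bounded trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a projected viscosity iteration of Mann type in a real Hilbert space. Naraghirad considered it for nonexpansive mappings that have a common fixed point and satisfy the AKTT-condition. Here the mappings are sampled from a continuous family along an orbit of a dynamical system whose forward and backward orbits are all dense. They need not converge or have a common fixed point. We assume that the unperturbed Mann iteration has a bounded trajectory and that the sampling orbit has a limit distribution with respect to the step sizes. Under the usual control conditions, the iterates are then asymptotic in norm to the trajectory selected by an averaged strongly monotone variational inequality. The first assumption is necessary for each problem, and the second is necessary if the conclusion is to hold for all problems. The theorem allows asymptotic perturbations and contains a corrected form of Naraghirad's theorem. We apply it to convex minimization and, on bounded sets, to almost periodic, countable and stationary random families.

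**MSC:** 47H09; 47H10; 47J25; 37B55

**Keywords:** countable family of nonexpansive mappings; invariant section; strong convergence; variational inequality; projection method

## 1 Introduction

The viscosity method of Moudafi [1] and Xu [2] and the hybrid steepest-descent method of Yamada [3] perturb a fixed point iteration by a vanishing term. This forces strong convergence and selects the fixed point that solves a given variational inequality. Aoyama *et al.* [4] treated sequences of mappings under a summability assumption now called the AKTT-condition. Building on the projected schemes of Ceng *et al.* [5], Naraghirad [6] studied the iteration

$$
\begin{cases}
y_n=P_C[\alpha_n\gamma Bx_n+(I-\alpha_n\mu A)x_n],\\
x_{n+1}=(1-\beta_n)x_n+\beta_nT_nSy_n.
\end{cases}\tag{1.1}
$$

Theorem 3.1 of [6] assumes that $S$ and the $T_n$ have a common fixed point and that $\{T_n\}$ satisfies the AKTT-condition with limit $T$. It asserts that $\{x_n\}$ converges strongly to the solution of the variational inequality for $\mu A-\gamma B$ on $F(TS)$. That statement needs an additional consistency assumption; see Example 3.1.

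For related schemes, the AKTT-condition has been replaced by cyclic control [7], by conditions on weak cluster points [8] and by weak regularity [9]. Further results for countable families appear in [10, 11]. All these results assume a common fixed point.

Without a common fixed point, the iterates generally keep moving. For example, cyclic projections onto bounded closed convex sets converge weakly to a cycle [12]. For independently chosen averaged mappings in Euclidean space, Hermer *et al.* [13] proved convergence in law when an invariant measure exists. We know of no earlier theorem that identifies the norm asymptotics of (1.1) for aperiodic families without a common fixed point.

This paper gives such a theorem. We replace the limit mapping $T$ by a family $\{T_\omega\}$ driven by a homeomorphism $\theta$. Fixed points are replaced by *invariant sections*, which are solutions of

$$Z(\theta\omega)=(1-b(\omega))Z(\omega)+b(\omega)T_\omega SZ(\omega).$$

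One bounded trajectory suffices for their existence. If the driving orbit $\{\omega_n\}$ also has a limit distribution for the weights $\alpha_n\beta_n$, then, under the control conditions of [6], $\|x_n-Z^*(\omega_n)\|\to0$. Here $Z^*$ solves an averaged variational inequality (Theorem 3.1). Theorem 3.2 gives converses for both assumptions.

The existence argument adapts Edelstein's asymptotic centers [14] to a classical principle, that a bounded trajectory over a minimal system produces an invariant section. Versions of this principle appear in [15–18]. Our distribution condition is of Kushner–Clark type [19], and the necessity of such conditions in stochastic approximation is discussed in [20]. Our contribution is the convergence and selection theorem, which needs no compactness in the Hilbert space and no error bound.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(T)$ is the fixed point set of $T$. The projection is nonexpansive, and a nonexpansive mapping from a closed convex set into $H$ has a closed convex fixed point set [21]. We also use the identity

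$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

The *AKTT-condition* requires $\sum_n\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty$ for every bounded $D\subset C$. It implies that $\{T_n\}$ converges pointwise.

The first lemma is a standard form of the demiclosedness principle.

**Lemma 2.1** *Let $U_i:C\to C$ be nonexpansive and converge pointwise to $U$. If $z_i\in C$, $z_i\rightharpoonup z$ and $z_i-U_iz_i\to c$, then $z\in C$ and $z-Uz=c$.*

*Proof* The set $C$ is weakly closed. Nonexpansiveness gives $\|z_i-c-Uz\|\le\|z_i-z\|+o(1)$, while weak convergence gives

$$\|z_i-c-Uz\|^2=\|z_i-z\|^2+\|z-c-Uz\|^2+o(1).\qquad\square$$

**Lemma 2.2** [22, Chapters 7 and 8] *Let $\Omega$ be a Polish space, and let $C_b(\Omega)$ denote its bounded continuous real functions.*

(a) *Every Borel probability measure on $\Omega$ is tight.*

(b) *Weak convergence to a Borel probability measure can be tested on a countable subset of $C_b(\Omega)$.*

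(c) *If $\pi_i$ are Borel probability measures and $\lim_i\int\varphi\,d\pi_i$ exists for all $\varphi\in C_b(\Omega)$, then $\{\pi_i\}$ converges weakly to a Borel probability measure.*

**Lemma 2.3** (Browder; see [21, 23]) *Let $N$ be a nonexpansive self-mapping of a Hilbert space with bounded range. Then $F(N)\ne\varnothing$. For each vector $Y$, the solution $W_t$ of $W_t=tY+(1-t)NW_t$ converges strongly to $P_{F(N)}Y$ as $t\to0^+$.*

**Definition 2.1** (i) A *driving system* is a Polish space $\Omega$ with a homeomorphism $\theta$ such that $\{\theta^n\omega:n\ge0\}$ and $\{\theta^{-n}\omega:n\ge0\}$ are dense for every $\omega\in\Omega$. We do not assume that $\Omega$ is compact. We fix a compatible metric and a point $\omega_0$, and write $\omega_n=\theta^n\omega_0$.

(ii) A family $\{T_\omega\}_{\omega\in\Omega}$ of nonexpansive self-mappings of $C$ is *continuous* if $\omega\mapsto T_\omega x$ is continuous for each $x\in C$. In this case $(\omega,x)\mapsto T_\omega x$ is jointly continuous.

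(iii) Given such a family, a nonexpansive mapping $S:C\to C$ and a continuous function $b:\Omega\to(0,1)$, put

$$U_\omega=T_\omega S,\qquad V_\omega=(1-b(\omega))I+b(\omega)U_\omega.$$

An *invariant section* is a bounded continuous mapping $Z:\Omega\to C$ with $Z(\theta\omega)=V_\omega Z(\omega)$ for all $\omega$. The set of invariant sections is denoted by $\mathcal F$.

**Definition 2.2** Let $a_n>0$, $a_n\to0$ and $\sum_na_n=\infty$. The *weight* of a finite set $J\subset\mathbb N$ is $a(J)=\sum_{n\in J}a_n$. A *window sequence* is a sequence of integer intervals $J_i=[k_i,l_i)$ with $k_i\to\infty$ and $\sup_ia(J_i)<\infty$.

We say that $\{\omega_n\}$ *has distribution $\pi$ for the weights $a_n$* if $\pi$ is a Borel probability measure on $\Omega$ and

$$\sum_{n\in J_i}a_n\Bigl(\varphi(\omega_n)-\int\varphi\,d\pi\Bigr)\to0\tag{2.2}$$

for every $\varphi\in C_b(\Omega)$ and every window sequence. The measure $\pi$ need not be $\theta$-invariant.

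**Lemma 2.4** *Let $\{c_n\}$ be a bounded real sequence. Then $\sum_{n\in J_i}a_nc_n\to0$ for every window sequence in either of the following cases:*

(a) *$\{a_n\}$ is nonincreasing, and $N^{-1}\sum_{n=k}^{k+N-1}c_n\to0$ uniformly in $k$;*

(b) *$a_n=\beta/(n+1)$ for a constant $\beta>0$, and $N^{-1}\sum_{n=1}^Nc_n\to0$.*

*Proof* In case (a), for each $\varepsilon>0$ the sums of $\pm c_n-\varepsilon$ over intervals are bounded above by a constant $M_\varepsilon$. Summation by parts gives $|\sum_{J_i}a_nc_n|\le\varepsilon a(J_i)+M_\varepsilon a_{k_i}$.

In case (b), $l_i/k_i$ is bounded. Hence the sums of $c_n$ over initial parts of $J_i$ are uniformly $o(k_i)$. Summation by parts gives the bound $a_{k_i}o(k_i)\to0$. $\square$

**Example 2.1** (i) If $\Omega$ is a single point, then $\mathcal F=F(TS)$. If $\theta$ permutes a finite set cyclically, then $\mathcal F$ is the set of cycles.

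(ii) Every minimal homeomorphism of a compact metric space is a driving system. Minimal rotations of compact metric groups produce almost periodic sequences of mappings.

(iii) Let $R_1,R_2,\dots$ be arbitrary nonexpansive self-mappings of $C$. Let $\mathbb Z_2$ be the group of $2$-adic integers, with valuation $v_2$. Take

$$\Omega=\mathbb Z_2\setminus\mathbb Z,\qquad\theta\omega=\omega+1,\qquad\omega_0=\tfrac13,\qquad T_\omega=R_{1+v_2(\omega)}.$$

The set $\Omega$ is a $G_\delta$, hence Polish, and the family is locally constant. The mappings are used in the order $3,1,2,1,5,1,2,1,\dots$, with $R_j$ appearing once in every $2^j$ steps.

(iv) Let $\Lambda$ be Polish, and let $\pi$ be an ergodic shift-invariant probability measure on $\Lambda^{\mathbb Z}$. Let $\Omega$ consist of the points of its support whose forward and backward orbits each visit every nonempty relatively open subset of the support infinitely often. This is an invariant $G_\delta$, and it has full measure by the ergodic theorem. Thus every stationary ergodic process with values in $\Lambda$ is carried by a driving system.

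## 3 Fixed point and convergence theorems

We keep the notation of Definition 2.1. Let $A:C\to H$ be Lipschitzian and $\eta$-strongly monotone, and let $B:C\to H$ be $L$-Lipschitzian. Let $\mu>0$, $\gamma\ge0$ and $\gamma L<\mu\eta$. Then

$$G:=\mu A-\gamma B$$

is Lipschitzian and strongly monotone with constant $\delta:=\mu\eta-\gamma L$. In (1.1), $x_1\in C$ is arbitrary and $y_n=P_C(x_n-\alpha_nGx_n)$. The sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ satisfy the control conditions of [6]:

$$\text{(a) }\ \alpha_n\to0,\quad\sum_n\alpha_n=\infty;\qquad\text{(b) }\ 0<\liminf_n\beta_n\le\limsup_n\beta_n<1.\tag{3.1}$$

We put $a_n=\alpha_n\beta_n$.

**Proposition 3.1** (i) *$\mathcal F\ne\varnothing$ if and only if there is a bounded sequence $\{u_n\}\subset C$ with $u_{n+1}-V_{\omega_n}u_n\to0$. In particular, $\mathcal F\ne\varnothing$ when $C$ is bounded.*

(ii) *If $Z\in\mathcal F$, then $\mathcal F=\{Z+v:v\in K_Z\}$, where*

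$$K_Z=\{v\in H: Z(\omega)+v\in C\text{ and }U_\omega(Z(\omega)+v)=U_\omega Z(\omega)+v\text{ for all }\omega\}$$

*is closed and convex. In particular, if $\bigcap_\omega F(U_\omega)\ne\varnothing$, then $\mathcal F$ consists of the constants in this intersection.*

(iii) *If $\mathcal F\ne\varnothing$ and $\pi$ is a Borel probability measure on $\Omega$, then exactly one $Z^*\in\mathcal F$ satisfies*

$$\int\langle(\mu A-\gamma B)Z^*(\omega),Z^*(\omega)-Z(\omega)\rangle\,d\pi(\omega)\le0,\quad\forall Z\in\mathcal F.\tag{3.2}$$

*Proof* (i) If $Z\in\mathcal F$, take $u_n=Z(\omega_n)$. Conversely, let $\{u_n\}$ be given. Every nonempty open set contains $\omega_n$ for infinitely many $n$, so we may define

$$\rho(\omega,x)=\inf_{O}\ \limsup_{n\to\infty,\ \omega_n\in O}\|u_n-x\|^2,$$

where $O$ runs over the open neighborhoods of $\omega$. This function is upper semicontinuous in $\omega$ and continuous in $x$. Moreover, $\rho(\omega,\cdot)-\|\cdot\|^2$ is convex, being a decreasing limit of upper limits of affine functions. Hence $\rho(\omega,\cdot)$ has a unique minimizer $Z(\omega)$ on $C$. If $r(\omega)$ is the minimum, then

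$$\rho(\omega,x)\ge r(\omega)+\|x-Z(\omega)\|^2,\quad\forall x\in C.\tag{3.3}$$

The function $r$ is upper semicontinuous, as an infimum of such functions.

We have $\omega_{n+1}\in\theta O$ exactly when $\omega_n\in O$, and

$$\|u_{n+1}-V_\omega x\|\le\|u_n-x\|+\|V_{\omega_n}x-V_\omega x\|+o(1).$$

Therefore

$$\rho(\theta\omega,V_\omega x)\le\rho(\omega,x),\tag{3.4}$$

and $r(\theta\omega)\le r(\omega)$. Given $\omega,\omega'$, choose $j_i\ge0$ with $\theta^{-j_i}\omega\to\omega'$. Then

$$r(\omega')\ge\limsup_ir(\theta^{-j_i}\omega)\ge r(\omega).$$

Thus $r$ is constant, and (3.3) and (3.4) give $V_\omega Z(\omega)=Z(\theta\omega)$. Furthermore,

$$\limsup_{\omega'\to\omega}\|Z(\omega)-Z(\omega')\|^2\le\limsup_{\omega'\to\omega}\rho(\omega',Z(\omega))-r\le0,$$

so $Z$ is continuous. Taking $x=u_1$ in (3.3) shows that $Z$ is bounded.

(ii) Let $Z'\in\mathcal F$, $D=Z'-Z$ and $E(\omega)=U_\omega Z'(\omega)-U_\omega Z(\omega)$. Then $D\circ\theta=(1-b)D+bE$, and (2.1) gives

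$$\|D\circ\theta\|^2\le\|D\|^2-b(1-b)\|D-E\|^2.\tag{3.5}$$

The continuous function $\|D\|$ is nonincreasing along every forward orbit. These orbits are dense, so $\|D\|$ is constant. Hence $D=E$ and $D\circ\theta=D$. By density again, $D$ is a constant vector, which belongs to $K_Z$. The reverse inclusion is immediate.

The set $K_Z$ is the intersection of the fixed point sets of the nonexpansive mappings $v\mapsto U_\omega(Z(\omega)+v)-U_\omega Z(\omega)$, defined on $C-Z(\omega)$. It is therefore closed and convex. The last assertion follows by taking $Z$ to be a common fixed point.

(iii) Fix $Z\in\mathcal F$. The mapping $\bar G(v)=\int G(Z(\omega)+v)\,d\pi$ is Lipschitzian and strongly monotone on $K_Z$. By (ii), $Z+v$ solves (3.2) exactly when $v=P_{K_Z}(v-t\bar Gv)$, where $t>0$ is arbitrary. For small $t$, the right-hand side defines a contraction of $K_Z$. $\square$

We now state the main result.

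**Theorem 3.1** *Assume (3.1) and $\mathcal F\ne\varnothing$. Let $T_n:C\to C$ be nonexpansive, and put $V_n=(1-\beta_n)I+\beta_nT_nS$. Suppose that:*

(H1) *$T_{n_i}x\to T_\omega x$ for every $x\in C$ whenever $n_i\to\infty$ and $\omega_{n_i}\to\omega$;*

(H2) *$\|V_nZ(\omega_n)-Z(\omega_{n+1})\|=o(\alpha_n)$ for every $Z\in\mathcal F$;*

(H3) *$\{\omega_n\}$ has a distribution $\pi$ for the weights $\alpha_n\beta_n$.*

*Then the sequence generated by (1.1) satisfies*

$$\lim_{n\to\infty}\|x_n-Z^*(\omega_n)\|=0,$$

*where $Z^*$ is the solution of (3.2). Conditions* (H1) *and* (H2) *hold automatically when $T_n=T_{\omega_n}$ and $\beta_n=b(\omega_n)$.*

*Proof* The last sentence follows from the definitions. Put

$$U_n=T_nS,\quad p_n=Z^*(\omega_n),\quad w_n=x_n-p_n,\quad K=K_{Z^*},\quad\xi=\int GZ^*\,d\pi.$$

Then $0\in K$, and (3.2) says that

$$\langle\xi,v\rangle\ge0,\quad\forall v\in K.\tag{3.6}$$

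Step I. We show that $\{x_n\}$ is bounded and derive two estimates on windows.

For $v\in K$, let $e_n(v)=V_n(p_n+v)-p_{n+1}-v$. By (H2) and (3.1), $\|e_n(v)\|=o(a_n)$. We have

$$w_{n+1}-v-e_n(v)=(1-\beta_n)(w_n-v)+\beta_n\bigl(U_ny_n-U_n(p_n+v)\bigr)\tag{3.7}$$

and

$$\|U_ny_n-U_n(p_n+v)\|\le\|w_n-v-\alpha_nGx_n\|.\tag{3.8}$$

For large $n$, the mapping $I-\alpha_nG$ is $(1-\alpha_n\delta/2)$-Lipschitzian. Since $\{Gp_n\}$ is bounded, taking $v=0$ gives, for some constant $M$ and all large $n$,

$$\|w_{n+1}\|\le(1-a_n\delta/2)\|w_n\|+Ma_n.$$

Thus $\{w_n\}$, $\{x_n\}$ and $\{Gx_n\}$ are bounded, and $y_n-x_n\to0$. Write $R=\sup_n\|w_n\|$.

Put $d_n=U_ny_n-U_np_n-w_n$, so that

$$w_{n+1}-w_n=\beta_nd_n+e_n(0).\tag{3.9}$$

From (2.1), (3.7), (3.8) and the strong monotonicity of $G$, we obtain

$$\|w_{n+1}\|^2\le(1-2\delta a_n)\|w_n\|^2-2a_n\langle Gp_n,w_n\rangle-\beta_n(1-\beta_n)\|d_n\|^2+o(a_n).\tag{3.10}$$

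Since $\inf_n\beta_n(1-\beta_n)>0$, summation shows that every window sequence satisfies

$$\sup_i\sum_{n\in J_i}\|d_n\|^2<\infty.\tag{3.11}$$

In the same way, each $v\in K$ admits a constant $M_v$ with

$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2+M_va_n.$$

The total variation of $\|w_n-v\|^2$ over $J_i$ is therefore at most $2M_va(J_i)+(R+\|v\|)^2$. Since $2\langle w_n,v\rangle=\|w_n\|^2-\|w_n-v\|^2+\|v\|^2$, it follows that

$$\sup_i\sum_{n\in J_i}|\langle w_{n+1}-w_n,v\rangle|<\infty,\quad\forall v\in K.\tag{3.12}$$

Step II. Let $h\in H$ satisfy $\langle h,v\rangle\le0$ for all $v\in K$. We show that, for every window sequence,

$$\sum_{n\in J_i}a_n\max\{\langle h,w_n\rangle,0\}\to0.\tag{3.13}$$

Fix $\varepsilon\in(0,1)$ and a compact set $Q\subset\Omega$ with $\pi(Q)>1-\varepsilon$. We claim that there is $N\in\mathbb N$ such that $\langle h,w_n\rangle\le\varepsilon$ whenever

$$n\ge N,\qquad\operatorname{dist}(\omega_n,Q)\le\frac1N,\qquad\max_{0\le j\le N}\|d_{n+j}\|\le\frac1N.\tag{3.14}$$

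Otherwise, there are indices $n_l\to\infty$ such that $\omega_{n_l}\to\omega\in Q$, $w_{n_l}\rightharpoonup v$, $\langle h,v\rangle\ge\varepsilon$, and $d_{n_l+j}\to0$ for every $j\ge0$.

Fix $j$, put $\omega'=\theta^j\omega$, and let $n=n_l+j$ with $l\to\infty$. Then $p_n\to Z^*(\omega')$, and (3.9) gives $y_n\rightharpoonup Z^*(\omega')+v$. By (H1), $U_n\to U_{\omega'}$ pointwise. Consequently,

$$y_n-U_ny_n=(y_n-x_n)+p_n-U_np_n-d_n\to Z^*(\omega')-U_{\omega'}Z^*(\omega').$$

Lemma 2.1 yields

$$Z^*(\omega')+v\in C,\qquad U_{\omega'}(Z^*(\omega')+v)=U_{\omega'}Z^*(\omega')+v.$$

The points $\theta^j\omega$ are dense, so by continuity these relations hold for all $\omega'\in\Omega$. Hence $v\in K$, contradicting $\langle h,v\rangle\ge\varepsilon$. This proves the claim.

Apply (3.11) to the intervals $J_i$ lengthened by $N$ indices. It shows that the number of $n\in J_i$ violating the third condition in (3.14) is bounded independently of $i$. Since $a_n\to0$, their total weight tends to zero.

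Next apply (2.2) to $\varphi=\min\{1,N\operatorname{dist}(\cdot,Q)\}$. The indices in $J_i$ violating the second condition have weight at most $\varepsilon a(J_i)+o(1)$. The upper limit of the sum in (3.13) is thus at most $\varepsilon(1+R\|h\|)\sup_ia(J_i)$. Letting $\varepsilon\to0$ proves (3.13).

Step III. We show that, for every window sequence,

$$\liminf_i\sum_{n\in J_i}a_n\langle Gp_n,w_n\rangle\ge0.\tag{3.15}$$

First let $\varphi\in C_b(\Omega)$ have integral zero. The vectors $h$ for which

$$\sum_{n\in J_i}a_n\varphi(\omega_n)\langle h,w_n\rangle\to0\tag{3.16}$$

form a closed linear subspace of $H$, because the sums are uniformly bounded linear functionals of $h$. This subspace contains $K^\perp$, by Step II applied to $h$ and $-h$.

It also contains $K$. Indeed, initial parts of the $J_i$ form window sequences, so (2.2) gives

$$\max_{m\in J_i}\Bigl|\sum_{n=k_i}^ma_n\varphi(\omega_n)\Bigr|\to0.$$

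Summation by parts and (3.12) then give (3.16) for $h\in K$. Hence (3.16) holds for every $h\in H$.

The mapping $g=GZ^*-\xi$ is bounded and continuous, with separable range and integral zero. Let $\{h_j\}$ be an orthonormal basis of the closed span of its range, and put

$$g_j=\langle g,h_j\rangle,\qquad\psi_N=\Bigl\|g-\sum_{j\le N}g_jh_j\Bigr\|.$$

Apply (3.16) to each pair $(g_j,h_j)$ with $j\le N$, and apply (2.2) to $\psi_N$. This gives

$$\limsup_i\Bigl|\sum_{n\in J_i}a_n\langle g(\omega_n),w_n\rangle\Bigr|\le R\sup_ia(J_i)\int\psi_N\,d\pi.$$

The right-hand side tends to zero as $N\to\infty$, by dominated convergence. Finally, $Gp_n=\xi+g(\omega_n)$, and Step II applies to $h=-\xi$ by (3.6). This proves (3.15).

Step IV. We show that $w_n\to0$.

By (3.10) and (3.15), every window sequence $J_i=[k_i,l_i)$ satisfies

$$\|w_{l_i}\|^2+2\delta\sum_{n\in J_i}a_n\|w_n\|^2\le\|w_{k_i}\|^2+o(1).\tag{3.17}$$

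Apply this first to the terminal part of $J_i$ that starts where $\|w_n\|$ is smallest. We get $\min_{n\in J_i}\|w_n\|^2\ge\|w_{l_i}\|^2-o(1)$. Substitution in (3.17) gives

$$(1+2\delta a(J_i))\|w_{l_i}\|^2\le\|w_{k_i}\|^2+o(1).\tag{3.18}$$

Let $m_i\to\infty$. For $t\ge0$, let $k_i(t)$ be the least positive integer $k\le m_i$ with $a([k,m_i))\le t$. Then $k_i(0)=m_i$, $k_i(t)\to\infty$ and $a([k_i(t),m_i))\to t$. Put $s(t)=\limsup_i\|w_{k_i(t)}\|^2$. Applying (3.18) to $[k_i(t+1),k_i(t))$ gives

$$(1+2\delta)s(t)\le s(t+1).$$

Thus $s(0)\le(1+2\delta)^{-N}R^2$ for every $N$. Hence $w_{m_i}\to0$, which completes the proof. $\square$

**Remark 3.1** To obtain $w_{m_i}\to0$ for a given sequence $\{m_i\}$, the proof uses (2.2) only for window sequences with $J_i\subset[k_i(t),m_i)$ for some fixed $t$. We use this in Section 5.

The next theorem shows that $\mathcal F\ne\varnothing$ and (H3) cannot be omitted.

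**Theorem 3.2** *Let $T_n=T_{\omega_n}$ and $\beta_n=b(\omega_n)$, and assume (3.1).*

(i) *If the sequence generated by (1.1) is bounded, then $\mathcal F\ne\varnothing$.*

(ii) *Let $C=H=\mathbb R^2$, $S=A=I$, $\mu=\gamma=1$ and $B(z,s)=(0,z/2)$. Suppose that, for every continuous family of affine nonexpansive mappings with $\mathcal F\ne\varnothing$ and every $x_1$, there is $Z\in\mathcal F$ with $x_n-Z(\omega_n)\to0$. Then* (H3) *holds.*

*Proof* (i) We have $\|x_{n+1}-V_{\omega_n}x_n\|\le a_n\|Gx_n\|\to0$. Apply Proposition 3.1(i).

(ii) Given $\varphi\in C_b(\Omega)$, define

$$T_\omega(z,s)=\Bigl(\frac{\varphi(\theta\omega)-(1-b(\omega))\varphi(\omega)}{b(\omega)},\ s\Bigr).$$

By Proposition 3.1(ii), the invariant sections are the mappings $\omega\mapsto(\varphi(\omega),s)$ with $s\in\mathbb R$. Starting from $x_1=(\varphi(\omega_1),0)$, we obtain $x_n=(\varphi(\omega_n),s_n)$, where

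$$s_{n+1}-s_n=a_n\bigl(\tfrac12\varphi(\omega_n)-s_n\bigr).$$

By assumption, $\{s_n\}$ has a limit $s$. Summation gives $\sum_{J_i}a_n(\varphi(\omega_n)-2s)\to0$ for every window sequence.

Choose one window sequence with $1\le a(J_i)\le2$. Let $\pi_i$ assign mass $a_n/a(J_i)$ to $\omega_n$ for each $n\in J_i$. Then $\int\varphi\,d\pi_i\to2s$. Since $\varphi$ was arbitrary, Lemma 2.2(c) gives a weak limit $\pi$ of $\{\pi_i\}$. It satisfies $\int\varphi\,d\pi=2s$, and (2.2) follows. $\square$

**Corollary 3.1** *Assume (3.1). Let $T_n,S:C\to C$ be nonexpansive, let $T_n\to T$ pointwise, and let $F(TS)\ne\varnothing$. Let $x^*\in F(TS)$ satisfy*

$$\langle(\mu A-\gamma B)x^*,x^*-z\rangle\le0,\quad\forall z\in F(TS).$$

*If $\|T_nSx^*-x^*\|=o(\alpha_n)$, then the sequence generated by (1.1) converges strongly to $x^*$.*

*Proof* Take $\Omega$ to be a single point and $b=\frac12$. Then (H1) and (H3) hold, and (H2) holds for $Z^*=x^*$. In the proof of Theorem 3.1, the other instances of (H2) serve only to obtain (3.12), which is used only to estimate $g$. Here $g=0$. $\square$

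The proof in [6] uses $T_nSx^*=x^*$ in its inequality (3.24), although this is not among the hypotheses. Some assumption of this kind is needed.

**Example 3.1** Let $C=H=\mathbb R$, $S=T=A=I$, $B\equiv1$, $\mu=\gamma=1$, $\beta_n=\frac12$ and $\alpha_n=1/(n+1)$. Put $\varepsilon_n=\sqrt{\alpha_n}$ and $T_n=(1-\varepsilon_n)I$. All hypotheses of [6, Theorem 3.1] hold, and $x^*=1$. However, for $x_1=0$,

$$0\le x_{n+1}\le(1-\varepsilon_n/2)x_n+\varepsilon_n^2/2.$$

Since $\varepsilon_n\to0$ and $\sum_n\varepsilon_n=\infty$, it follows that $x_n\to0$.

**Remark 3.2** Corollary 3.1 contains the corrected form of [6, Theorem 3.1], since the constant $\tau$ used there is at most $\mu\eta$. This one-point case is close to results in [8, 9]. Theorem 3.1 goes further in three respects.

(i) The sequence $\{T_n\}$ need not converge, vary slowly or be periodic.

(ii) A bounded trajectory replaces the common fixed point. This assumption is automatic when $C$ is bounded.

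(iii) When $T_n=T_{\omega_n}$ and $\beta_n=b(\omega_n)$, Theorems 3.1 and 3.2 give an exact criterion. Under (3.1), the iterates approach an invariant section for every problem with a bounded trajectory if and only if (H3) holds.

## 4 Constrained convex minimization problems

Consider a gradient-projection method with a fixed step size that uses a different objective at each step. If the objectives have no common minimizer, the iterates generally oscillate. Scheme (1.1) then selects the invariant section with the smallest mean value of a second criterion.

**Theorem 4.1** *Let $(\Omega,\theta)$ be a driving system. Let the functions $f_\omega:H\to\mathbb R$ be convex with $L_f$-Lipschitzian gradients, and suppose that $\omega\mapsto\nabla f_\omega(x)$ is continuous for each $x$. Assume that $C$ is bounded or that the $f_\omega$ have a common minimizer on $C$. Let $h:H\to\mathbb R$ be strongly convex with Lipschitzian gradient. Fix $0<\lambda\le2/L_f$ and $\beta\in(0,1)$, and assume* (3.1)(a) *and* (H3) *with $\beta_n=\beta$. For $x_1\in C$, define*

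$$
\begin{cases}
y_n=P_C(x_n-\alpha_n\nabla h(x_n)),\\
x_{n+1}=(1-\beta)x_n+\beta P_C(y_n-\lambda\nabla f_{\omega_n}(y_n)).
\end{cases}
$$

*Let $\mathcal F$ correspond to $T_\omega=P_C(I-\lambda\nabla f_\omega)$, $S=I$ and $b=\beta$. Then $\|x_n-Z^*(\omega_n)\|\to0$, where $Z^*$ is the unique minimizer of $\int h(Z)\,d\pi$ over $\mathcal F$. If common minimizers exist, $\{x_n\}$ converges strongly to the one at which $h$ is smallest.*

*Proof* By the Baillon–Haddad theorem [21], each $T_\omega$ is nonexpansive. Its fixed points are the minimizers of $f_\omega$ on $C$. In both cases $\mathcal F\ne\varnothing$, so Theorem 3.1 applies with $G=\nabla h$. Strong convexity and (3.2) give

$$\int h(Z)\,d\pi\ge\int h(Z^*)\,d\pi+\frac\delta2\int\|Z-Z^*\|^2\,d\pi,\quad\forall Z\in\mathcal F.$$

Since $Z-Z^*$ is constant, $Z^*$ is the unique minimizer. The last assertion follows from Proposition 3.1(ii). $\square$

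## 5 Applications

We first verify (H3) for two deterministic classes. The first includes the periodic and almost periodic families of Example 2.1. The second places no restriction on the countable family $\{R_j\}$.

**Theorem 5.1** *Let $C$ be bounded, $T_n=T_{\omega_n}$ and $\beta_n=b=\beta\in(0,1)$. Let $\{\alpha_n\}$ be nonincreasing and satisfy* (3.1)(a). *Suppose that either*

(i) *$\Omega$ is compact and has a unique $\theta$-invariant probability measure $\pi$; or*

(ii) *the system is that of Example 2.1*(iii), *and $\pi$ is Haar measure.*

*Then the sequence generated by (1.1) satisfies $\|x_n-Z^*(\omega_n)\|\to0$, where $Z^*$ solves (3.2).*

*Proof* In a compact uniquely ergodic system, the empirical measures of orbit segments converge weakly to $\pi$ whenever the lengths of the segments tend to infinity. This covers (i).

In case (ii), it applies on $\mathbb Z_2$. The empirical measures and Haar measure are all carried by $\Omega$, so the open-set criterion for weak convergence gives convergence on $\Omega$ as well.

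In both cases Lemma 2.4(a) yields (H3). Apply Proposition 3.1(i) and Theorem 3.1. $\square$

We turn to random families. Let $H$ be separable and $C$ bounded, and let $(\Omega,\theta,\pi)$ be as in Example 2.1(iv). Let $\{R_\lambda\}_{\lambda\in\Lambda}$ be nonexpansive self-mappings of $C$ such that $\lambda\mapsto R_\lambda x$ is continuous for each $x$. Put $T_\omega=R_{\omega(0)}$. Choose $\omega_0$ with law $\pi$, set $T_n=T_{\omega_n}$, and fix $x_1\in C$.

We take $\beta_n=b=\beta$ and now also allow $\beta=1$. Let $\mathcal F_\pi\subset L^2(\pi;H)$ be the set of measurable $C$-valued mappings satisfying $Z(\theta\omega)=V_\omega Z(\omega)$ almost everywhere.

**Theorem 5.2** *In this setting, (3.2) with $\mathcal F_\pi$ in place of $\mathcal F$ has a unique solution $Z^*\in\mathcal F_\pi$. Let $\{x_n\}$ be generated by (1.1).*

(i) *If $\pi$ is mixing, $0<\beta<1$ and* (3.1)(a) *holds, then $\|x_n-Z^*(\omega_n)\|\to0$ in probability.*

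(ii) *If $0<\beta\le1$ and $\alpha_n=1/(n+1)$, then $\|x_n-Z^*(\omega_n)\|\to0$ almost surely.*

*Proof* Define $N$ on $L^2(\pi;H)$ by $(NW)(\theta\omega)=V_\omega P_CW(\omega)$. Since $\pi$ is invariant, $N$ is nonexpansive. Its range is bounded and $F(N)=\mathcal F_\pi$. By Lemma 2.3, this closed convex set is nonempty. The mapping $Z\mapsto GZ$ is Lipschitzian and strongly monotone on it, so $Z^*$ exists and is unique.

(i) Take $Z\in\mathcal F$, which exists by Proposition 3.1(i), and let $Z'\in\mathcal F_\pi$. Integrating (3.5) gives $D=E$ and $D\circ\theta=D$ almost everywhere. By ergodicity, $D$ is almost everywhere a constant $v$. Sets of full measure are dense in $\Omega$, so $v\in K_Z$. We may therefore identify $\mathcal F_\pi$ with $\mathcal F$.

We next use the variance estimate underlying the Blum–Hanson theorem [24]. Let $\varphi\in C_b(\Omega)$ have integral zero, and put $c_j=\int\varphi\,(\varphi\circ\theta^j)\,d\pi$. By mixing, $c_j\to0$ as $|j|\to\infty$. For every finite interval $J$ and every $q\in\mathbb N$,

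$$\mathbb E\Bigl|\sum_{n\in J}a_n\varphi(\omega_n)\Bigr|^2\le(2q+1)\|\varphi\|_\infty^2\,a(J)\max_{n\in J}a_n+a(J)^2\sup_{|j|>q}|c_j|.$$

Thus (2.2) holds in mean square for every deterministic window sequence.

Let $m_i\to\infty$. By a diagonal argument and Lemma 2.2(b), we may pass to a subsequence with the following property. Almost surely, (2.2) holds for all $\varphi\in C_b(\Omega)$ and all the window sequences $[k_i(t),m_i)$ with rational $t>0$.

The weight of $[k_i(t'),k_i(t))$ tends to $t'-t$ for $t'>t$. Approximation by finite rational grids therefore makes the convergence uniform for real $t$ in bounded sets. Every subinterval of $[k_i(t),m_i)$ is a difference of two intervals of this form. Remark 3.1 now gives $x_{m_i}-Z^*(\omega_{m_i})\to0$ almost surely along the subsequence. Since $\{m_i\}$ was arbitrary, (i) follows.

(ii) Put $p_n=Z^*(\omega_n)$ and $w_n=x_n-p_n$. Almost surely $p_{n+1}=V_{\omega_n}p_n$ for all $n$, so (3.10) holds, also when $\beta=1$. Step IV uses only (3.10) and (3.15). It remains to prove that, almost surely, (3.15) holds for all window sequences. We use a pathwise version of the comparison with Browder's curve made by Shioji and Takahashi [25].

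Apply Lemma 2.3 with $Y=Z^*-GZ^*$, whose projection onto $\mathcal F_\pi$ is $Z^*$. Then $Z_t:=NW_t\to Z^*$ in $L^2$. For fixed $t\in(0,1)$, the sequence $z_n=Z_t(\omega_n)$ satisfies, almost surely,

$$z_{n+1}=V_{\omega_n}P_C\bigl(z_n-t(z_n-p_n+Gp_n)\bigr).$$

Also $x_{n+1}=V_{\omega_n}x_n+O(\alpha_n)$. Put $D_n=\|x_n-z_n\|^2$. Nonexpansiveness and the boundedness of $C$ give

$$D_{n+1}\le D_n+2t\langle Gp_n,w_n\rangle+M\bigl(t\|z_n-p_n\|+t^2+\alpha_n\bigr),$$

with $M$ independent of $n$ and $t$.

Multiply by $a_n$ and sum over $J_i$. Since $\{a_n\}$ decreases to zero and $\{D_n\}$ is bounded, summation by parts gives $\sum_{J_i}a_n(D_{n+1}-D_n)\to0$. Apply Birkhoff's theorem and Lemma 2.4(b) to $\|Z_t-Z^*\|$ minus its mean. Almost surely, for all window sequences,

$$\liminf_i\sum_{n\in J_i}a_n\langle Gp_n,w_n\rangle\ge-\frac M2\Bigl(\int\|Z_t-Z^*\|\,d\pi+t\Bigr)\sup_ia(J_i).$$

Letting $t\to0$ through a countable set proves (3.15). $\square$

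**Remark 5.1** In both parts of Theorem 5.2, the law of $x_n$ converges weakly, for the norm topology of $H$, to the law of $Z^*$. Suppose that the coordinates of $\omega_0$ are independent. Then $x_n$ is independent of $T_n$, and $x_{n+1}-V_{\omega_n}x_n\to0$. Passing to the limit shows that the law of $Z^*$ is invariant for the unperturbed Markov chain. Thus, on bounded subsets of a separable Hilbert space, (1.1) finds an invariant measure for the inconsistent stochastic fixed point problem considered in [13].
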